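# When local detectability implies global detectability for continuous-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global guarantees for moving horizon estimation (MHE) rest on incremental integral input/output-to-state stability (i-iIOSS), a condition on all pairs of trajectories. We show that this condition is local for Lipschitz continuous-time systems on a convex state set with unconstrained additive disturbances and affine outputs. A $C^1$ system of this class is exponentially i-iIOSS if and only if its linearization along every trajectory is detectable. Moreover, a bound on the Kalman covariance along all trajectories is equivalent to a global nonlinear error bound with the same constants. Without differentiability, a finite-time test at a single scale $r$ ensures that MHE with a sufficiently long fixed horizon is globally exponentially stable up to an offset $2r$. For $C^2$ outputs of full row rank, the passage from linearizations to i-iIOSS holds for all $C^1$ dynamics on all compact convex sets exactly when the level sets of the output are convex. It fails in discrete time and for bounded disturbances. Finally, we give two complete hierarchies of linear matrix inequalities for exponential i-iIOSS. One covers the $C^1$ systems above with affine outputs. The other covers arbitrary polynomial systems with compact semialgebraic constraints, and characterizes the property on a neighborhood of the state set.

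## 1 Introduction

Nonlinear state estimation relies on two kinds of detectability assumptions. The extended Kalman filter is analyzed through linearizations, and bounds on its Riccati equation yield local convergence [7]. Moving horizon estimation is analyzed through incremental input/output-to-state stability (i-IOSS) [3], which compares trajectories that may be arbitrarily far apart and yields global convergence [4, 5]. The second assumption looks much stronger, since linearizations should not reveal that two distant trajectories produce the same output.

For continuous-time systems, Schiller and Müller [1] proved robust global exponential stability of MHE under exponential i-iIOSS, an integral form of i-IOSS from [2]. They verify this assumption by a linear matrix inequality (LMI) in the Jacobians of the system. Their test is only sufficient, produces only quadratic Lyapunov functions, and requires an affine output. Related sufficient conditions for discrete-time and discretized systems are given in [5, 6]. This leaves two questions: when do the linearizations determine detectability, and can every exponentially detectable system be certified by LMIs?

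For incremental stability, one passes from linearizations to pairs of trajectories by transporting a curve of initial states with the flow [8]. The argument extends to supply rates that are concave in the output [9]. It does not cover detectability, because the outputs of the intermediate trajectories are not controlled by those of the two end trajectories. Sanfelice and Praly [10] overcome this by assuming a Riemannian certificate for which the level sets of the output are geodesically convex. They also show that a condition of this type is necessary for observers with infinite gain margin that decrease the Riemannian distance. Another classical sufficient approach embeds the error dynamics in a linear differential inclusion [11]. For incremental stability of Lur'e systems, necessity of such conditions is studied in [12].

In this paper, we answer both questions for Lipschitz systems with unconstrained additive disturbances.

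- For affine outputs and $C^1$ dynamics, detectability of all linearizations is equivalent to exponential i-iIOSS. No metric is assumed, and no constants are lost (Theorem 1).
- The same principle holds without differentiability and without exponential rates (Theorem 2). For affine outputs on $\mathbb R^n$, it also shows that i-IOSS and i-iIOSS coincide.
- For $C^2$ outputs of full row rank on compact convex sets, the exact replacement for affinity is convexity of the level sets. If one level set is not convex, even the LMI of [1] admits undetectable systems (Theorem 3).
- For affine outputs and $C^1$ dynamics, the LMI of [1] is the first level of a complete hierarchy. It is already necessary if only one state is unmeasured (Theorem 4).

The mechanism is specific to continuous time. A disturbance that acts on two trajectories alike can move them quickly while hardly changing their difference. Two nearby trajectories that sweep the segment between two distant ones then reproduce the distant error at a smaller scale. This is a chattering argument in the spirit of the Filippov–Ważewski theorem [13]. It needs the local property along trajectories with large disturbances, and an example shows that this cannot be avoided. For polynomial systems with bounded, possibly non-additive disturbances, we therefore give a second complete hierarchy, which involves pairs of states (Theorem 5).

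Section 2 fixes the setting. Section 3 contains the local-to-global results and their consequence for MHE. Section 4 presents the LMI conditions, and Section 5 the examples.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $|x|_P^2=x^\top Px$, and $s_+=\max\{s,0\}$. The essential supremum of a signal on the interval under consideration is $\|\cdot\|$. Gradients are row vectors, and $\lambda_{\min},\lambda_{\max}$ denote extreme eigenvalues. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A polynomial is SOS if it is a sum of squares of polynomials.

### 2.2 Problem setup

Except in Section 4.2, the system is
$$\dot x=f(x,u)+w,\qquad y=h(x)+v. \tag{1}$$
The state set $\mathcal X\subseteq\mathbb R^n$ is closed and convex with nonempty interior. The control $u$ is measurable and locally essentially bounded, with values in a closed set $\mathcal U$. The signals $w$ and $v$ are locally square integrable and otherwise unconstrained.

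A *trajectory* is a solution that stays in $\mathcal X$. Thus every path in $\mathcal X$ with square integrable derivative is a trajectory, for every $u$. A *pair* consists of two trajectories $x_1,x_2$ with the same control, and we set
$$e=x_2-x_1,\quad d=w_2-w_1,\quad \eta=h(x_2)-h(x_1),\quad \psi=|d|^2+|\eta|^2 .$$

**Assumption 1 (Regularity).** The map $f$ is continuous, and $f(\cdot,u)$ and $h$ are $\ell$-Lipschitz on $\mathcal X$ for all $u\in\mathcal U$.

**Assumption 2 (Output).** There is $K\ge1$ such that
$$|h(x+se)-h(x+s'e)|\le K|s-s'|\,|h(x+e)-h(x)|$$
whenever $x,x+e\in\mathcal X$ and $s,s'\in[0,1]$.

Affine outputs satisfy Assumption 2 with $K=1$. Its geometric meaning is explained in Section 3.3.

**Definition 1 (Exponential detectability, [1, Ass. 1]).** Let $P_1,P_2,Q,R\succ0$, $\kappa>0$ and $\lambda=\exp(-\kappa)$. A continuous function $U$ is an i-iIOSS Lyapunov function with these *parameters* if $|e|_{P_1}^2\le U(x_1,x_2)\le|e|_{P_2}^2$ and every pair satisfies
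$$U(x_1(t),x_2(t))\le\lambda^tU(x_1(0),x_2(0))+\int_0^t\lambda^{t-s}\big(|d|_Q^2+|\eta|_R^2\big)ds .$$
The system is *exponentially detectable* if such a function exists for some parameters.

In [1], the noise $v$ is part of the disturbance, and disturbances are locally bounded. This gives the same property, because $|\eta|_R^2\le2|y_2-y_1|_R^2+2|v_2-v_1|_R^2$ and trajectories can be approximated by piecewise linear ones. Definition 1 implies
$$|e(t)|_{P_1}^2\le\lambda^t|e(0)|_{P_2}^2+\int_0^t\lambda^{t-s}\big(|d|_Q^2+|\eta|_R^2\big)ds. \tag{2}$$

We call (1) a $C^1$ system if $A=\partial f/\partial x$ and $C=\partial h/\partial x$ exist and are continuous for $x$ in a neighborhood of $\mathcal X$. Its linearization along a trajectory is
$$\dot e=A(x(t),u(t))e+d,\qquad \eta=C(x(t))e. \tag{3}$$
We use the same letters as for pairs, so that (2) makes sense for both. A linearization on $[0,\infty)$ is *detectable* if some bounded measurable gain $L(t)$ makes $A-LC$ uniformly exponentially stable. The gain and the stability constants may depend on the trajectory.

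The discounted Kalman covariance of (3) is the positive definite solution of
$$\dot\Sigma=A\Sigma+\Sigma A^\top+\kappa\Sigma+Q^{-1}-\Sigma C^\top RC\Sigma,\qquad\Sigma(0)=P_2^{-1}. \tag{4}$$
In our notation, the test of [1, Th. 2] asks for constant $P,Q,R\succ0$ and $\kappa>0$ with
$$\begin{bmatrix}PA+A^\top P+\kappa P-C^\top RC&P\\P&-Q\end{bmatrix}\preceq0\quad\text{on }\mathcal X\times\mathcal U. \tag{5}$$

We also need two asymptotic notions. The system is *i-iIOSS* [2] if there are $\alpha,\gamma\in\mathcal K_\infty$ and $\lambda\in(0,1)$ such that all pairs satisfy
$$\alpha(|e(t)|)\le\lambda^t\gamma(|e(0)|)+\int_0^t\lambda^{t-s}\big(\gamma(|d|)+\gamma(|\eta|)\big)ds. \tag{6}$$
It is *i-IOSS* [3] if all pairs on $[0,t]$ satisfy $|e(t)|\le\beta(|e(0)|,t)+\gamma(\|d\|)+\gamma(\|\eta\|)$ for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$. The next condition involves only nearby trajectories on one finite interval.

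**Definition 2 (Local detectability).** The system is *detectable at scale* $r>0$ if there are $\tau,\varepsilon>0$ such that every pair on $[0,\tau]$ with $\|e\|\le r$ and $\int_0^\tau\psi\le\varepsilon^2r^2$ satisfies $|e(\tau)|\le r/2$.

## 3 From local to global detectability

### 3.1 Exponential detectability

The following lemma turns estimates on a finite window into discounted ones. It is proved in Appendix A.1.

**Lemma 1.** *Let $|\dot e|\le\ell|e|+|d|$, $r\ge0$ and $g=(|e|-r)_+$. Suppose that, for some $\tau,M>0$ and all $t\ge\tau$,*
$$g(t)\le\max\Big\{\tfrac12\sup_{[t-\tau,t]}g,\ M\Big(\int_{t-\tau}^t\psi\Big)^{1/2}\Big\}. \tag{7}$$
*Then, with $\lambda=2^{-1/\tau}$ and $c=2\max\{(1+\tau)\exp(2\ell\tau),M^2\}$,*
$$(|e(t)|-r)_+^2\le c\Big(\lambda^t|e(0)|^2+\int_0^t\lambda^{t-s}\psi(s)\,ds\Big),\qquad t\ge0. \tag{8}$$

Our main result compares four statements about fixed parameters $P_1,P_2,Q,R,\kappa$.

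**(a)** Along every trajectory, the solution of (4) satisfies $\Sigma(t)\preceq P_1^{-1}$ for all $t$.

**(b)** There is an i-iIOSS Lyapunov function with these parameters.

**(c)** There is one of the form $U(x_1,x_2)=V(x_2-x_1)$, where $V$ is locally Lipschitz on $\mathbb R^n$ and $V(se)=s^2V(e)$ for all $s\in\mathbb R$.

**(d)** For all $t$ and $u$, there is a map $(\hat\chi,\bar w,y)\mapsto\hat x$, defined on $\hat\chi\in\mathbb R^n$ and square integrable signals on $[0,t]$, such that every trajectory with measured output $y$ satisfies
$$|x(t)-\hat x|_{P_1}^2\le\lambda^t|x(0)-\hat\chi|_{P_2}^2+\int_0^t\lambda^{t-s}\big(|w-\bar w|_Q^2+|v|_R^2\big)ds .$$

In (d), $\hat\chi$ is a prior estimate and $\bar w$ a nominal disturbance, as in the observer notion of [2].

**Theorem 1 (Linearizations determine detectability).** *Let (1) be a $C^1$ system satisfying Assumption 1.*

1. *If $h$ is affine, then (a)–(d) are equivalent.*
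2. *Under Assumption 2, each of (b)–(d) implies (a), and (a) implies (b)–(d) with $R$ replaced by $K^2\lambda_{\max}(R)I$.*
3. *Under Assumption 2, the system is exponentially detectable if and only if its linearization along every trajectory on $[0,\infty)$ is detectable.*

*Proof. Step 1: (a) holds if and only if all linearizations satisfy (2).* Put $\Pi=\Sigma^{-1}$. Then
$$\dot\Pi=-\Pi A-A^\top\Pi-\kappa\Pi-\Pi Q^{-1}\Pi+C^\top RC, \tag{9}$$
and along (3),
$$\tfrac{d}{dt}|e|_\Pi^2=-\kappa|e|_\Pi^2+|d|_Q^2+|\eta|_R^2-|d-Q^{-1}\Pi e|_Q^2 .$$
Hence $|e(t)|^2_{\Pi(t)}$ is at most the right side of (2). Equality holds for $d=Q^{-1}\Pi e$, and $e(t)$ can then be prescribed arbitrarily. So (2) is equivalent to $\Pi(t)\succeq P_1$.

*Step 2: the base path may jump.* Every piecewise continuous path $x:[0,t]\to\mathcal X$ is the almost everywhere limit of continuous piecewise linear paths in $\operatorname{int}\mathcal X$, and these are trajectories. The matrices $A,C$ are continuous and bounded by $\ell$. By dominated convergence and Grönwall's inequality, if (3) satisfies (2) along all trajectories in $\operatorname{int}\mathcal X$, then it does so along all piecewise continuous paths in $\mathcal X$.

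*Step 3: (c) $\Rightarrow$ (b) $\Rightarrow$ (d) $\Rightarrow$ (a).* The first implication is trivial, and (b) gives (2) for pairs. Inequality (2) says that $(x(0),w,h(x))\mapsto x(t)$ is a 1-Lipschitz map from a subset of a weighted Hilbert space into $(\mathbb R^n,|\cdot|_{P_1})$. By the Kirszbraun–Valentine theorem [16], such a map has a 1-Lipschitz extension to the whole space. This extension satisfies (d).

Now assume (d), and feed the estimator with $(x_1(0),w_1,h(x_1))$. The bound for $x_1$ gives $\hat x=x_1(t)$. The bound for $x_2$, with $v=-\eta$, then gives (2) for the pair.

Let $x$ be a trajectory in $\operatorname{int}\mathcal X$, and let $(e,d)$ solve (3). For small $\delta$, the path $x+\delta e$ is a trajectory. Its disturbance and output differ from those of $x$ by $\delta d+o(\delta)$ and $\delta Ce+o(\delta)$ in $L^2$. Dividing (2) by $\delta^2$ and letting $\delta\to0$ gives (2) for (3). Steps 2 and 1 yield (a).

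*Step 4: (a) $\Rightarrow$ (c).* Consider the available storage [20]
$$V(e_0)=\sup\Big\{\lambda^{-t}|e(t)|_{P_1}^2-\int_0^t\lambda^{-s}\big(|d|_Q^2+|\eta|_R^2\big)ds\Big\}.$$
The supremum is over $t\ge0$, $u$, $d$ and piecewise continuous paths $x$ in $\mathcal X$, and $e$ solves (3) with $e(0)=e_0$. Steps 1 and 2 and the choice $t=0$ give $|e|_{P_1}^2\le V(e)\le|e|_{P_2}^2$. Linearity gives $V(se)=s^2V(e)$.

Since the base paths may jump, any two of them can be concatenated. Therefore every solution of (3) along such a path satisfies
$$\lambda^{-t}V(e(t))\le V(e(0))+\int_0^t\lambda^{-s}\big(|d|_Q^2+|\eta|_R^2\big)ds. \tag{10}$$
Within a bounded set, a bounded $d$ moves $e$ along any segment at unit speed. Thus (10) shows that $V$ is locally Lipschitz, and $|\nabla V(e)|=O(|e|)$ by homogeneity. Taking $x,u,d$ constant in (10), we obtain at every point of differentiability
$$\nabla V(e)\big(A(x,u)e+d\big)+\kappa V(e)\le|d|_Q^2+|C(x)e|_R^2\quad\text{for all }x,u,d. \tag{11}$$

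We smooth $V$ by averaging over matrices, as in [19]. Let $V_\delta(e)=\int V(Ze)\mu_\delta(Z)\,dZ$, where $\mu_\delta$ is a smooth probability density supported in $\{Z\in\mathbb R^{n\times n}:|Z-I|\le\delta\}$. Near $e_0\ne0$, write $e=H(e)e_0$ with $H(e)=I+(e-e_0)e_0^\top/|e_0|^2$. The substitution $Z'=ZH(e)$ shows that $V_\delta$ is smooth there. Being homogeneous of degree two, $V_\delta$ is $C^1$ on $\mathbb R^n$.

For $e\neq0$, the function $V$ is differentiable at $Ze$ for almost every $Z$, and $\nabla V_\delta(e)=\int\nabla V(Ze)Z\mu_\delta(Z)\,dZ$. We apply (11) at $Ze$ and use $|A|,|C|\le\ell$. This gives a constant $c_0$ such that, for small $\delta$, we have $|V_\delta(e)-V(e)|\le c_0\delta|e|^2$ and
$$\nabla V_\delta(e)\big(A(x,u)e+d\big)+\kappa V_\delta(e)\le|d|_Q^2+|C(x)e|_R^2+c_0\delta\big(|e|^2+|d|^2\big) \tag{12}$$
for all $e,d,x,u$.

Given a pair, put $x=x_1+se$ in (12) and integrate over $s\in[0,1]$. Since $V_\delta$ does not depend on $x$, the left side becomes $\frac d{dt}V_\delta(e)+\kappa V_\delta(e)$. The output term becomes $\int_0^1|C(x_1+se)e|_R^2\,ds$. It equals $|\eta|_R^2$ for affine $h$, and it is at most $K^2\lambda_{\max}(R)|\eta|^2$ under Assumption 2. Integrating in time and letting $\delta\to0$ proves (c), and hence parts 1 and 2.

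*Step 5: part 3.* An exponentially detectable system satisfies (a), so $\Pi\succeq P_1$. By (9),
$$\tfrac d{dt}\operatorname{tr}\Pi\le2\ell\operatorname{tr}\Pi-\frac{(\operatorname{tr}\Pi)^2}{n\lambda_{\max}(Q)}+\operatorname{tr}(C^\top RC),$$
so $\Pi$ is also bounded above. The gain $L=\Sigma C^\top R$ is bounded, and (9) gives $\frac d{dt}|e|_\Pi^2\le-\kappa|e|_\Pi^2$ along $\dot e=(A-LC)e$. Thus every linearization is detectable.

Conversely, let every linearization be detectable. We claim that, for some integer $j$, all linearizations satisfy (7) with $r=0$ and $\tau=M=j$. Otherwise, for every $j$ there are a trajectory on $[0,j]$ and a solution of (3) with
$$|e(j)|=1,\qquad\|e\|\le2,\qquad\int_0^j\psi\le j^{-2}.$$
Join these trajectories by straight segments into one trajectory on $[0,\infty)$, and let $L$ be a stabilizing gain for it. On the $j$th piece, $\dot e=(A-LC)e+L\eta+d$. Variation of constants gives $1\le c_1\exp(-c_2j)+c_1/j$, with $c_1,c_2>0$ independent of $j$. This is impossible for large $j$.

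By Lemma 1, all linearizations therefore satisfy (2) with common parameters. Step 1 and part 2 finish the proof. ∎

**Remark 1 (Interpretation).** For the extended Kalman filter, bounds on (4) are assumed along the estimated trajectory and give local convergence [7]. For affine outputs, Theorem 1 shows that the bound along all trajectories is exactly the assumption of [1], with the same tuning matrices. By (d), the best global error bound of this form equals the Kalman bound for the worst linearization. The estimator in (d) is not constructive. MHE is treated in Section 3.4.

### 3.2 Asymptotic detectability and bounded disturbances

The next lemma produces small copies of a given error. Extend $f$ outside $\mathcal X$ by composing it with the projection onto $\mathcal X$, and put
$$F_m(\xi,e,u)=m\big[f(\xi+e/m,u)-f(\xi,u)\big],\qquad m\in\mathbb N .$$
For $C^1$ systems, we also allow $m=\infty$ with $F_\infty=A(\xi,u)e$.

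**Lemma 2 (Rescaling).** *Let Assumption 1 hold, and fix $m$ and a pair on $[0,\tau]$. For every $N\in\mathbb N$, there is a function $\sigma:[0,\tau]\to[0,1-1/m]$ with Lipschitz constant at most $N^2/\tau$ such that the solution of*
$$\dot{\tilde e}=F_m(\xi,\tilde e,u)+d,\qquad\tilde e(0)=e(0),\qquad \xi=x_1+\sigma e,$$
*satisfies $\|\tilde e-e\|\le8\ell\tau\exp(\ell\tau)\|e\|/\sqrt N$.*

*Proof.* Divide $[0,\tau]$ into $N$ equal intervals $I_j$. Let $s_1,\dots,s_N$ be independent and uniformly distributed on $\{0,\frac1m,\dots,\frac{m-1}m\}$, or on $[0,1]$ if $m=\infty$. By telescoping, or by the fundamental theorem of calculus, the mean of $F_m(x_1+s_je,e,u)$ is $f(x_2,u)-f(x_1,u)$. Hence the vectors
$$Y_j=\int_{I_j}\big[F_m(x_1+s_je,e,u)-f(x_2,u)+f(x_1,u)\big]dt$$
are independent and have mean zero. They are bounded by $2B/N$, where $B=\ell\tau\|e\|$. By Doob's $L^2$ inequality, there is a realization for which all their partial sums are at most $4B/\sqrt N$ in norm.

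Let $\sigma=s_j$ on $I_j$, except for linear transitions of duration $\tau/N^2$. The transitions together contribute at most $2B/N$, and so does an incomplete interval. Thus
$$\Big|e(t)-e(0)-\int_0^t\big(F_m(\xi,e,u)+d\big)ds\Big|\le\frac{8B}{\sqrt N}.$$
Since $F_m$ is $\ell$-Lipschitz in its second argument, Grönwall's inequality gives the claim. ∎

**Theorem 2 (One scale controls all larger scales).** *Let Assumptions 1 and 2 hold.*

1. *If the system is detectable at one scale $r$, then all pairs satisfy (8). The constants are those of Lemma 1 with $M=K/(2\varepsilon)$.*
2. *If it is detectable at a sequence of scales tending to zero, then it is i-iIOSS.*
3. *If $\mathcal X=\mathbb R^n$ and $h$ is affine, then detectability at every scale, i-IOSS and i-iIOSS are equivalent.*

*Proof of part 1.* Take a pair on $[0,\tau]$ in $\operatorname{int}\mathcal X$, and put
$$S=\Big(\int_0^\tau\psi\Big)^{1/2},\qquad E=\max\{\|e\|,KS/\varepsilon\},\qquad m=\lfloor E/r\rfloor+1 .$$
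Apply Lemma 2. Both $\xi$ and $\xi+e/m$ lie on the segment between $x_1$ and $x_2$, and these segments fill a compact subset of $\operatorname{int}\mathcal X$. Hence $(\xi,\xi+\tilde e/m)$ is a pair for large $N$. Its state difference is $\tilde e/m$, and its disturbance difference is $d/m$. By Assumption 2, its output difference is at most $(K|\eta|+\ell|\tilde e-e|)/m$ in norm.

Since $E<mr$, Definition 2 applies to this pair for large $N$ and gives $|\tilde e(\tau)|\le mr/2$. Letting $N\to\infty$, we obtain
$$|e(\tau)|\le(E+r)/2 .$$
This inequality extends to pairs in $\mathcal X$: contract both trajectories toward an interior point and pass to the limit. Subtracting $r$ and shifting time gives (7) with $M=K/(2\varepsilon)$, so Lemma 1 applies. ∎

Parts 2 and 3 are proved in Appendix A.2. Lemma 2 also shows how large the disturbances in statement (a) need to be.

**Proposition 1 (Bounded disturbances).** *Let (1) be a $C^1$ system satisfying Assumptions 1 and 2, and let (a) hold along all trajectories with $\|w\|\le\varrho$. Then there are $b,c>0$ and a discount factor in $(0,1)$ such that (8) holds with $r=0$ for every pair with $\|w_1\|,\|w_2\|\le\varrho/2$ and $\|e\|\le\varrho/b$. These constants depend only on $\ell$, $K$ and the parameters in (a).*

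The proof is in Appendix A.3. The radius $\varrho/b$ involves no second derivatives of $f$, in contrast to the radius that a Taylor expansion would give.

### 3.3 The role of the output map

Affinity of $h$ is described in [1] as a technical requirement. The next theorem determines how far it can be relaxed.

**Theorem 3 (Convex level sets).** *Let $h$ be $C^2$ on an open convex set $\Omega$, with a Jacobian of full row rank.*

1. *If all level sets of $h$ are convex, then Assumption 2 holds on every compact convex $\mathcal X\subset\Omega$.*
2. *Otherwise, there are a compact convex $\mathcal X\subset\Omega$ with nonempty interior and a smooth $f$ such that (5) holds, although $\dot x=f(x)$ has two equilibria in $\mathcal X$ with the same output.*

*Consequently, detectability of all linearizations implies exponential detectability for all such $\mathcal X$ and all $C^1$ systems satisfying Assumption 1 if and only if the level sets of $h$ are convex.*

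The proof is in Appendix A.4. Bearing measurements in a half-plane and pinhole camera measurements fall under part 1, so Theorems 1 and 2 apply to them. Range measurements in dimension at least two fall under part 2.

### 3.4 Moving horizon estimation

Suppose that all pairs satisfy (8) with some $r\ge0$ and $c\ge1$. Fix a horizon $T$, and let the set $\mathcal T$ of sampling times contain $t-T$ whenever it contains $t>T$. Put $T_t=\min\{t,T\}$ and $\hat x(0)=\hat\chi$. At $t\in\mathcal T$, minimize
$$J(\bar x)=\lambda^{T_t}|\bar x(t-T_t)-\hat x(t-T_t)|^2+\int_{t-T_t}^t\lambda^{t-s}\big(|\dot{\bar x}-f(\bar x,u)|^2+|y-h(\bar x)|^2\big)ds$$
over paths $\bar x$ in $\mathcal X$, and let $\hat x(t)$ be the end point of a global minimizer. A minimizer exists because $J$ is coercive and weakly lower semicontinuous on $H^1$.

**Corollary 1 (Global MHE from local detectability).** *If $8c\lambda^{T/2}\le1$, then for every trajectory, every $\hat\chi$ and all $t\in\mathcal T$,*
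$$|x(t)-\hat x(t)|^2\le4r^2+8c\Big(\lambda^{t/2}|x(0)-\hat\chi|^2+\int_0^t\lambda^{(t-s)/2}\big(|w|^2+|v|^2\big)ds\Big).$$
*Under Assumptions 1 and 2, this applies to every system that is detectable at scale $r$. It applies with $r=0$ to every $C^1$ system whose linearizations are all detectable.*

*Proof.* We follow the argument of [1, 5]. For the pair formed by $x$ and a minimizer $\bar x$, the bracket in (8) is at most $2J(x)+2J(\bar x)\le4J(x)$. Thus $|x(t)-\hat x(t)|^2\le2r^2+8cJ(x)$, which proves the claim for $t\le T$. For $t>T$, the previous squared error enters with the factor $8c\lambda^T\le\lambda^{T/2}\le1/2$, and the claim follows by induction. The last two statements follow from Theorems 2 and 1. ∎

## 4 Complete LMI conditions

### 4.1 Additive disturbances and affine outputs

Let $h$ be affine, and let $\mathcal A$ be the closed convex hull of all Jacobians $A(x,u)$. Choose matrices $A_1,\dots,A_N$ whose convex hull contains $\mathcal A$. At level $k\ge1$, we seek a homogeneous polynomial $p$ of degree $2k$ such that, for $V(e)=p(e)/|e|^{2k-2}$, the polynomials
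$$\begin{gathered}p(e)-|e|^{2k-2}|e|_{P_1}^2,\qquad|e|^{2k-2}|e|_{P_2}^2-p(e),\\ |e|^{2k}\Big(|d|_Q^2+|Ce|_R^2-\kappa V(e)-\nabla V(e)(A_ie+d)\Big),\quad i=1,\dots,N,\end{gathered} \tag{13}$$
are SOS. For fixed $\kappa$, this is a finite system of LMIs in $p,P_1,P_2,Q,R$ and the Gram matrices. At level one, the second line is (5) at the matrices $A_i$. Rational functions of this form were used for stability of homogeneous vector fields in [14].

**Theorem 4 (Completeness).** *Let (1) be a $C^1$ system satisfying Assumption 1, with affine $h$.*

1. *Every solution of (13) gives an i-iIOSS Lyapunov function $V(x_2-x_1)$ with the same parameters.*
2. *Let the system be exponentially detectable with parameters $(P_1,P_2,Q,R,\kappa)$, and let $\varepsilon\in(0,1)$. If all $A_i$ are sufficiently close to $\mathcal A$, then (13) is feasible for all large $k$ with parameters $((1-\varepsilon)P_1,(1+\varepsilon)P_2,(1+\varepsilon)Q,R,(1-\varepsilon)\kappa)$.*
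3. *Let $\ker C$ be spanned by one vector $\theta\neq0$. Then exponential detectability is equivalent to feasibility of (5), and also to the existence of $q\in\mathbb R^n$ with $q^\top\theta>0$ and $\max_{A\in\mathcal A}q^\top A\theta<0$.*

The proof is in Appendix A.5. Matrices $A_i$ as in part 2 always exist because $\mathcal A$ is compact.

**Remark 2 (Higher levels are needed).** Part 3 fails for two unmeasured states. There are two $2\times2$ matrices that are exponentially stable under arbitrary switching but have no common quadratic Lyapunov function [19]. If $u$ selects the matrix and $h=0$, the system is exponentially detectable and (5) is infeasible.

### 4.2 General polynomial systems on compact sets

We now consider the general model $\dot x=f(x,u,w)$, $y=h(x,u,w)$ of [1], with polynomial $f$ and $h$. The state, control and disturbance lie in compact sets $\mathcal X,\mathcal U,\mathcal W$, each given by finitely many non-strict polynomial inequalities. Convexity is not required. Definition 1 is read with $\eta=y_2-y_1$.

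Let $\bar A(x_1,x_2,u,w)$ and $\bar C(x_1,x_2,u,w)$ be the means of $\partial f/\partial x$ and $\partial h/\partial x$ over the segment from $x_1$ to $x_2$. These matrices are polynomial. For $z=(x_1,x_2,\theta)\in\mathbb R^{3n}$, define
$$a=\theta^\top\bar A\theta,\qquad\Gamma=\big(f(x_1,u,w),\ f(x_2,u,w),\ \bar A\theta-a\theta\big),$$
$$\mathcal M=\big\{z:\ x_1,x_2\in\mathcal X,\ |\theta|^2=1,\ (x_2-x_1)\theta^\top=\theta(x_2-x_1)^\top\big\}.$$
The vector $\theta$ records the direction of the error, also when $x_1=x_2$.

**Theorem 5 (Polynomial systems).** *The system is exponentially detectable on some neighborhood of $\mathcal X$ if and only if there are a polynomial $p(z)$ and a number $\rho>0$ such that*
$$p>0\quad\text{and}\quad\rho|\bar C\theta|^2-2ap-\nabla p\,\Gamma>0\qquad\text{on }\mathcal M\times\mathcal U\times\mathcal W. \tag{14}$$
*In this case, $U(x_1,x_2)=|e|^2p(x_1,x_2,e/|e|)$, extended by zero at $e=0$, is an i-iIOSS Lyapunov function.*

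The proof is in Appendix A.6. The use of the direction variable is related to the SOS bounds on Lyapunov exponents in [15].

Condition (14) is linear in $(p,\rho)$, and after scaling both polynomials exceed one. Putinar's theorem [18] states that a polynomial positive on a compact set $\{g_i\ge0\}$ has the form $s_0+\sum_is_ig_i$ with SOS polynomials $s_i$, provided the description includes a ball constraint. Hence (14) is solvable if and only if the resulting LMIs are feasible at some finite degree.

## 5 Examples

In this section, $x=(x_a,x_b)\in\mathbb R^2$.

**Batch reactor.** The example in [1] has $f(x)=(k_1x_a^2-k_2x_b)(-2,1)^\top$ and $h(x)=x_a+x_b$. For $\theta=(1,-1)^\top$,
$$A\theta=(2k_1x_a+k_2)(-2,1)^\top .$$
Let $\mathcal X$ be compact and the disturbances unconstrained. If $2k_1x_a+k_2$ is positive on $\mathcal X$, part 3 of Theorem 4 holds with $q=(1,0)^\top$. If it is negative, it holds with $q=(-2,-3)^\top$. If it vanishes somewhere, no such $q$ exists. The reactor is therefore exponentially detectable exactly when $\mathcal X$ avoids the line $x_a=-k_2/(2k_1)$.

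**Discrete time.** Let
$$G(x)=\big(\cos x_b,\ \tfrac\pi2\sin^3x_b\big),\qquad h(x)=x_a,\qquad k(x_b)=\tfrac{3\pi}2\sin x_b\cos x_b .$$
Along every sequence of states, the linearization of $x^+=G(x)+w$ satisfies
$$e_b^+=-k(x_b)(e_a^+-d_a)+d_b .$$
Its state is thus determined after one step by the output and the disturbance, with uniform bounds. Nevertheless, $(0,\pm\pi/2)$ are two fixed points with the same output. Theorem 1 is therefore false in discrete time.

**Bounded disturbances.** Consider $\dot x=G(x)-x+w$ on $[-2,2]^2$ with the same output. With $\zeta=e_b+k(x_b)e_a$ and $\eta=e_a$, the linearization reads
$$\dot\zeta=-\zeta+k'(x_b)\dot x_b\,\eta+kd_a+d_b,\qquad\dot e_a=-e_a-\sin(x_b)(\zeta-k\eta)+d_a .$$
This is a stable cascade driven by $\eta$ and $d$. For every bound $\varrho$, it satisfies (2) along all trajectories with $\|w\|\le\varrho$, with parameters that depend on $\varrho$. Yet $(0,\pm\pi/2)$ are indistinguishable equilibria. Hence Theorem 1 cannot be restricted to bounded disturbances.

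## 6 Conclusion

For Lipschitz continuous-time systems with unconstrained additive disturbances and affine outputs, the global detectability assumption of MHE follows from its local counterpart. For $C^1$ systems, exponential detectability is equivalent to a Riccati bound along all trajectories with the same constants, and to feasibility of an LMI hierarchy that starts with the test of [1]. For $C^2$ outputs of full row rank on compact convex sets, convexity of the level sets is the exact condition for the passage from linearizations to pairs.

For polynomial systems with compact semialgebraic constraints, a second hierarchy characterizes exponential detectability on a neighborhood of the state set. We have not bounded the level at which either hierarchy becomes feasible.

## A Proofs

### A.1 Proof of Lemma 1

Put $\phi(t)=\lambda^{-t}g(t)^2$ and $D(t)=|e(0)|^2+\int_0^t\lambda^{-s}\psi\,ds$. For $t\le\tau$, the inequalities of Grönwall and Cauchy–Schwarz give $\phi(t)\le2(1+\tau)\exp(2\ell\tau)D(t)$. For $t\ge\tau$, inequality (7) and $\lambda^{-\tau}=2$ give
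$$\phi(t)\le\max\Big\{\tfrac12\sup_{[0,t]}\phi,\ 2M^2D(t)\Big\}.$$
Since $D$ is nondecreasing, $\sup_{[0,t]}\phi\le\max\{\frac12\sup_{[0,t]}\phi,\ cD(t)\}$. Hence $\phi(t)\le cD(t)$, which is (8). ∎

### A.2 Proof of parts 2 and 3 of Theorem 2

*Part 2.* By part 1, inequality (8) holds with $r_j\to0$ and constants $c_j,\lambda_j$. Choose $q_j\ge1$ with $\lambda_j^{q_j/2}\le1/2$. Raise (8) to the power $q_j$, and apply Jensen's inequality with the measure $\lambda_j^{(t-s)/2}ds$, whose mass is bounded independently of $t$. This gives $C_j\ge1$ such that
$$(|e(t)|-r_j)_+^{2q_j}\le C_j\Big(2^{-t}|e(0)|^{2q_j}+\int_0^t2^{-(t-s)}\big(|d|^{2q_j}+|\eta|^{2q_j}\big)ds\Big).$$
Divide by $C_j2^jj^{2q_j}$ and sum over $j$. The result is (6) with $\lambda=1/2$ and
$$\alpha(s)=\sum_j\frac{(s-r_j)_+^{2q_j}}{C_j2^jj^{2q_j}},\qquad\gamma(s)=\sum_j2^{-j}(s/j)^{2q_j}.$$
Both series converge locally uniformly. Both functions are of class $\mathcal K_\infty$, where for $\alpha$ we use $r_j\to0$.

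*Part 3.* Bounding the integral in (6) by suprema shows that i-iIOSS implies i-IOSS. By part 2, it remains to show that i-IOSS implies detectability at every scale $r$.

Choose $\tau>0$ with $\beta(r,\tau)\le r/4$, and take a pair as in Definition 2. Let $x_3$ start at $x_2(0)$ and be driven by $u$ and $w_1$. Then $\|x_3-x_2\|\le\sqrt\tau\exp(\ell\tau)\varepsilon r$. For small $\varepsilon$, the function $C(x_3-x_1)$ is $2\ell^2r$-Lipschitz in time and has $L^2$ norm $O(\varepsilon)$. Its supremum therefore tends to zero with $\varepsilon$, uniformly over all such pairs. Applying i-IOSS to $(x_1,x_3)$ gives $|e(\tau)|\le r/4+o(1)$, which is at most $r/2$ for small $\varepsilon$. ∎

### A.3 Proof of Proposition 1

Choose $\tau$ with $\lambda^\tau\lambda_{\max}(P_2)\le\lambda_{\min}(P_1)/64$. Apply Lemma 2 with $m=\infty$ on a window of length $\tau$. The disturbance that generates $\xi$ is
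$$(1-\sigma)w_1+\sigma w_2+\dot\sigma e+(1-\sigma)f(x_1,u)+\sigma f(x_2,u)-f(\xi,u).$$
Its norm is at most $\varrho/2+(N^2/\tau+\ell)\|e\|$. This is at most $\varrho$ if $b=2(N^2/\tau+\ell)$.

By Step 1 of the proof of Theorem 1, the linearization along $\xi$ satisfies (2). Moreover, $|C(\xi)\tilde e|\le K|\eta|+\ell|\tilde e-e|$. Thus
$$|e(\tau)|\le\tfrac18\|e\|+c_1\Big(\int_0^\tau\psi\Big)^{1/2}+c_1\|\tilde e-e\|,$$
where $c_1$ depends only on $\ell$, $K$ and the parameters. Fix $N$ so large that Lemma 2 bounds the last term by $\|e\|/8$. Then (7) holds with $r=0$ and $M=2c_1$, and Lemma 1 applies. ∎

### A.4 Proof of Theorem 3

*Part 1.* Let $\mathcal X'\subset\Omega$ be a compact convex neighborhood of $\mathcal X$. The function
$$g(x_1,x_2,s)=C\big(x_1+s(x_2-x_1)\big)(x_2-x_1)$$
is bounded and Lipschitz on $\mathcal X'\times\mathcal X'\times[0,1]$. Since the level sets are convex, it vanishes whenever $h(x_1)=h(x_2)$.

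By the implicit function theorem and compactness, there are $\delta,c>0$ with the following property. If $x_1,x_2\in\mathcal X$ and $|\eta|\le\delta$, then some $x_2'\in\mathcal X'$ satisfies $h(x_2')=h(x_1)$ and $|x_2'-x_2|\le c|\eta|$. Comparing with $g(x_1,x_2',s)=0$ gives $|g(x_1,x_2,s)|\le K|\eta|$ for a constant $K$. For $|\eta|>\delta$, the same bound follows from boundedness of $g$, after enlarging $K$. Integration in $s$ gives Assumption 2.

*Part 2.* There are two points with the same output such that $h$ is not constant on the segment between them. After an affine change of coordinates, write $x=(x_a,x_b)\in\mathbb R\times\mathbb R^{n-1}$, and let these points be $(0,0)$ and $(1,0)$. Let $\mathcal X\subset\Omega$ be a compact convex neighborhood of the segment.

At some point of the open segment, $\partial h/\partial x_a\ne0$. On a neighborhood $I\times B$ of that point, with $I\subset(0,1)$, we therefore have
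$$e_a^2\le c\big(|C(x)e|^2+|e_b|^2\big)\quad\text{for all }e .$$
Choose smooth functions $\phi$ and $\omega$ with $\phi(0)=0$, $\phi(1)=1$ and $\omega(0)=1$, such that $\phi'$ is supported in $I$ and $\omega$ in $B$. Define
$$f(x)=\big(-x_a+\phi(x_a)\omega(x_b),\ -kx_b\big).$$
Both points are equilibria. For a constant $c_1>0$ independent of $k$,
$$\begin{aligned}2e^\top Ae&=-2e_a^2+2\phi'\omega\,e_a^2+2\phi\,e_a\nabla\omega\,e_b-2k|e_b|^2\\&\le-e_a^2+c_1|C(x)e|^2+(c_1-2k)|e_b|^2 .\end{aligned}$$
Take $2k=c_1+1$. Since $2e^\top d\le\frac12|e|^2+2|d|^2$, condition (5) holds with $P=I$, $\kappa=\frac12$, $Q=2I$ and $R=c_1I$.

For the last assertion of the theorem, sufficiency follows from part 1 and Theorem 1. For necessity, the gain $L=c_1C^\top$ stabilizes every linearization of the system just constructed, while the two equilibria violate (2). ∎

### A.5 Proof of Theorem 4

*Part 1.* The function $V$ is $C^1$. The inequality expressed by the second line of (13) is affine in $A_i$, so it holds on $\mathcal A$. Every pair satisfies $\dot e=\bar Ae+d$ with $\bar A=\int_0^1A(x_1+se,u)\,ds\in\mathcal A$. Integration in time proves the claim.

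*Part 2.* Take $V_\delta$ from (12), which holds on $\mathcal A$ by convexity and continuity. Use the relaxed parameters and a small $\delta$. Then the quadratic bounds hold with margin $c|e|^2$, and the dissipation inequality holds with margin $c(|e|^2+|d|^2)$, for some $c>0$. Positive margins persist for matrices near $\mathcal A$ and for homogeneous functions that are $C^1$-close to $V_\delta$ on the unit sphere.

Approximate the even function $V_\delta$ in $C^1$ on the sphere by an even polynomial, and homogenize this polynomial with powers of $|e|^2$. We obtain $V=p_0/|e|^{2k_0-2}$ with positive margins. The same $V$ is available at every level $k\ge k_0$.

Let $W_i(e,d)$ be the bracket in the second line of (13). For $|e|=1$, it is a quadratic form in $(1,d)$ whose matrix is polynomial in $e$ and positive definite. By the matrix Positivstellensatz of Scherer and Hol [17], a symmetric polynomial matrix that is positive definite on the sphere coincides there with $S(e)^\top S(e)$ for a polynomial matrix $S$. Hence $W_i=\sum_jg_j(e,d)^2$ for $|e|=1$, with polynomials $g_j$.

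Since $W_i(-e,-d)=W_i(e,d)$, we may replace each $g_j$ by its even and odd parts. If $g_j$ is even or odd and has degree $k_j$, then $\tilde g_j=|e|^{k_j}g_j(e/|e|,d/|e|)$ is a polynomial. By homogeneity,
$$|e|^{2k}W_i=\sum_j|e|^{2(k+1-k_j)}\tilde g_j^2,$$
which is SOS for large $k$. The same argument applies to the first line of (13).

*Part 3.* If the system is exponentially detectable, put $q^\top=\nabla V_\delta(\theta)$ with small $\delta$. Euler's identity gives $q^\top\theta=2V_\delta(\theta)>0$. Inequality (12) with $e=\theta$ and $d=0$ gives $\max_{\mathcal A}q^\top A\theta<0$.

Given any such $q$, the matrix $P=qq^\top+C^\top C$ is positive definite, and $\theta^\top PA\theta=(q^\top\theta)(q^\top A\theta)$ is uniformly negative on $\mathcal A$. Write $e=s\theta+e'$ with $e'\perp\theta$, so that $|e'|\le c|Ce|$. Boundedness of $\mathcal A$ and Young's inequality give
$$2e^\top P(Ae+d)\le-c_1|e|^2+c_2\big(|Ce|^2+|d|^2\big)$$
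with $c_1,c_2>0$. Thus (5) is feasible. Finally, (5) implies exponential detectability as in part 1. ∎

### A.6 Proof of Theorem 5

*Sufficiency.* By compactness, (14) remains true when $\mathcal X$ is replaced by a small compact neighborhood. The function $U$ has positive quadratic bounds there. It is $C^1$, with $|\nabla U|\le c|e|$. If both states are driven by $w_1$, then
$$\dot U=|e|^2(2ap+\nabla p\,\Gamma)\le-c_1|e|^2+\rho|\bar Ce|^2$$
with $c_1>0$, and $\bar Ce=h(x_2,u,w_1)-h(x_1,u,w_1)$. Driving $x_2$ by $w_2$ instead adds $O(|e||d|)$ to $\dot U$, and then $|\bar Ce|\le|\eta|+O(|d|)$. Young's inequality and integration give Definition 1.

*Necessity.* Let the system be exponentially detectable on a bounded open neighborhood $\mathcal X'$ of $\mathcal X$. Consider a solution of $\dot z=\Gamma$ on $[0,\tau]$ that starts in $\mathcal M$ and satisfies $x_1,x_2\in\mathcal X'$. Then $\theta=\zeta/|\zeta|$, where $\dot\zeta=\bar A\zeta$ and $\zeta(0)=\theta(0)$.

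If $x_1(0)\ne x_2(0)$, then $\zeta$ is a constant multiple of $x_2-x_1$. Otherwise, it is a derivative of the flow with respect to the initial state. In both cases (2) applies to $\zeta$ with $d=0$ and output $\bar C\zeta$, in the second case after passing to the limit of difference quotients. If $\ell$ bounds $|\bar A|$, this gives
$$\exp\Big(2\int_0^\tau a\Big)=|\zeta(\tau)|^2\le c\lambda^\tau+c\exp(2\ell\tau)\int_0^\tau|\bar C\theta|^2 .$$
Fix $\tau$ with $c\lambda^\tau\le\exp(-2)$, and put $\rho_0=c\exp(2\ell\tau+2)$. Taking logarithms and using $\ln(1+s)\le s$, we obtain
$$\int_0^\tau g\le-1,\qquad g:=2a-\rho_0|\bar C\theta|^2+1/\tau. \tag{15}$$

Multiply $\Gamma$ and $g$ by a smooth cutoff that equals one near $\mathcal M$, so that both are bounded and globally Lipschitz in $z$. Consider $\dot z=\Gamma+\nu$ on $\mathbb R^{3n}$, with an integrable control $\nu$ and the running reward
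$$g-\Lambda\big(\operatorname{dist}(z,\mathcal M)+|\nu|\big).$$

We claim that, for large $\Lambda$, the reward over every interval of length $\tau$ is nonpositive. Put $D=\int_0^\tau(\operatorname{dist}(z,\mathcal M)+|\nu|)\,dt$. If $D$ is small, then $z$ stays uniformly close to $\mathcal M$, because $\Gamma$ is bounded. By Grönwall's inequality, $z$ also stays close to the unperturbed solution that starts at a point of $\mathcal M$ nearest to $z(0)$. That solution therefore stays near $\mathcal M$ and satisfies (15). Hence there is $D_0>0$ such that $D\le D_0$ implies $\int_0^\tau g\le0$ along $z$. For $D>D_0$, it suffices to take $\Lambda\ge\tau\sup|g|/D_0$. This proves the claim.

Let $\varphi(z)$ be the supremum of the accumulated reward from $z$, over all durations and all $u,w,\nu$. By the claim, $0\le\varphi\le\tau\sup|g|$. The control $\nu$ can move $z$ to any $z'$ in an arbitrarily short time, at a cost tending to $\Lambda|z-z'|$. Hence $\varphi$ is $\Lambda$-Lipschitz. Dynamic programming with constant $u,w$ and $\nu=0$ gives
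$$\nabla\varphi\,\Gamma+g\le\Lambda\operatorname{dist}(z,\mathcal M)$$
at every point of differentiability. A sufficiently fine mollification $\tilde\varphi$ therefore satisfies
$$\nabla\tilde\varphi\,\Gamma+2a-\rho_0|\bar C\theta|^2\le-\frac1{2\tau}\quad\text{on }\mathcal M\times\mathcal U\times\mathcal W .$$
Consequently, $\exp\tilde\varphi$ satisfies (14) with $\rho=\rho_0\max_{\mathcal M}\exp\tilde\varphi$. The inequalities are strict, so they also hold for a polynomial that approximates $\exp\tilde\varphi$ well enough in $C^1$ on a ball containing $\mathcal M$. ∎
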